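# Cutoff for generalized Gaussian belief propagation in three dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we find the number of iterations that the block version of Gaussian belief propagation needs for a three-dimensional convection-diffusion problem. For $K^3$ cubic blocks of side $m$, the relative error in the maximum norm falls below a fixed tolerance $\eta$ after
$$(1+o(1))\,\frac{12}{\pi^2}\,\log\log m\,\left(\log m+2\pi t_\eta K^2\right)$$
iterations, where $t_\eta$ is a decay time of the differential equation. The first term is a delay created by the corners of the blocks, and it depends neither on the tolerance nor on the convection. When $K^2=o(\log m)$ it produces a cutoff: the error stays near its initial size and then collapses. We prove the corresponding formula for every periodic partition into boxes and describe the error at individual nodes. Aligned cubes have the longest possible delay. Staggered cubes have the shortest, which is half as long.

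## 1 Introduction

A common way to solve a large sparse system
$$\mathbf A\mathbf u=\mathbf b \tag{1}$$
is to divide the unknowns into blocks, treat each block by a direct method, and let neighbouring blocks exchange information. Gaussian belief propagation (GaBP) does this with no parameters to tune. Its messages are Schur complements, so on a tree of blocks it performs block Gaussian elimination.

Fanaskov [4] formulated GaBP for nonsymmetric matrices and two-layer region graphs. That paper reports that larger blocks converge faster, and leaves open how the blocks should be chosen. Its experiments are two-dimensional. In three dimensions a partition has a new feature, the corners at which several edges of blocks meet. We ask how many iterations the corners cost.

The convergence theory of GaBP rests on computation trees [19] and walk-sums [13], and the reduction of walks by cancelling backtracks appears in [8]. Zhang, Cai and Fu [20] bound the convergence factor of scalar GaBP by that of the Jacobi method, which gives $O(n^2)$ iterations on a grid of side $n$. A block analogue of this bound is given in [15], and [18] studies the fixed points of the block precision messages. In domain decomposition, exact Schur complements give finite termination on strips [14], and also on general partitions if all subdomains communicate [5]. These results do not give the cost of a corner. We shall see that the asymptotic convergence factor misses it.

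Our approach is through the winding of random walks. The winding of planar Brownian motion has a Cauchy limit law [17], whose tail is truncated on a lattice [1]. Schapira and Young [16] showed that the truncation produces a factor $\log\log$ in the mean. With several punctures the homotopy class of the path escapes to infinity [12]. The closest precursor of our result is Gruet's theorem [6] that the Brownian homotopy word on the thrice punctured sphere has length of order $t\log t$. We also borrow two standard tools, the embedding of a tree in Hilbert space [7] and harmonic correctors [9].

In this work we:

- find the iteration count, with exact constants, for every periodic partition into boxes (Theorem 3.1);
- show that the error follows the heat flow of the differential operator, with an explicit delay at each node (Theorem 3.2);
- deduce a cutoff, in the sense used for Markov chains [2] (Corollary 3.3);
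- identify the partitions with the shortest and the longest delay (Section 4).

Section 2 describes the algorithm and relates its error to a random walk. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The main proofs are in Appendices A–C.

## 2 Generalized GaBP on a three-dimensional grid

### 2.1 The linear system and the regions

Let $\mathcal L=-\Delta+\boldsymbol\beta\cdot\nabla$ on the unit cube, with zero Dirichlet conditions and a fixed bounded Lipschitz field $\boldsymbol\beta$ on $\mathbb R^3$. The nodes are $\mathbb V=(\mathbb Z+\frac12)^3$, and the unknowns are indexed by $\Omega=\mathbb V\cap(0,n)^3$. Central differences give
$$(\mathbf A\mathbf u)(x)=\sum_{y\sim x}\nu(x,y)\big(u(x)-u(y)\big),\qquad \nu(x,y)=1-\frac{(y-x)\cdot\boldsymbol\beta(x/n)}{2n},$$
with $u=0$ outside $\Omega$. We take $n$ large enough that $\nu>0$.

Fix a $\mathbb Z^3$-periodic tiling of space by closed axis-parallel boxes with rational vertices, finitely many per period. Dilate it by an integer $m$ for which the vertices become integer points. The *blocks* are the nonempty intersections of the tiles with $\Omega$. We write $K=n/m$ and assume $K\ge2$.

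For a point of space, intersect all tiles that contain it. The result is a tile, a rectangle, a segment or the point itself. In the last three cases we call it a *face*, a *ridge* or a *corner*. Faces are bounded by ridges, and ridges end at corners. We use the following notation:

- $F_v$ is the number of faces at the corner $v$, and $F=\max_vF_v$;
- $\Pi$ is the total perimeter of the faces in one period, before dilation;
- $\varrho(x)$ is the distance from $x$ to a nearest corner $v$, and $F(x)=F_v$.

For the tiling by unit cubes, $F=\Pi=12$.

**Proposition 2.1.** *At every corner $6\le F_v\le12$, and $F_v=6$ if exactly four tiles meet. The adjacency graph of the tiles at $v$ is connected and has cycle rank at least two.*

*Proof.* The $B$ tiles at $v$ cut a small sphere into convex cells. These are separated by $F_v$ arcs that join $Q$ points, one for each ridge. Euler's formula gives $Q-F_v+B=2$.

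Each ridge lies in at least three tiles, and none lies in all $B$, because $v$ is a corner. Hence $B\ge4$. Also $Q\ge3$, since every cell has at least two vertices. The cycle rank is $F_v-B+1=Q-1\ge2$.

If $B\ge5$, then $F_v=Q+B-2\ge6$. If $B=4$, every ridge lies in exactly three tiles, so $2F_v=3Q$ and $F_v=6$. Finally, near $v$ each face contains one of the twelve coordinate quarter-planes. ∎

We use the two-layer region graph of [4] whose small regions are the blocks and whose large regions are the unions of two adjacent blocks. The message from block $J$ to block $I$ is updated by
$$\boldsymbol\Lambda_{JI}\leftarrow-\mathbf A_{IJ}\mathbf S_{JI}^{-1}\mathbf A_{JI},\qquad \boldsymbol\mu_{JI}\leftarrow-\mathbf A_{IJ}\mathbf S_{JI}^{-1}\Big(\mathbf b_J+\sum_{J'\ne I}\boldsymbol\mu_{J'J}\Big), \tag{2}$$
where $\mathbf S_{JI}=\mathbf A_{JJ}+\sum_{J'\ne I}\boldsymbol\Lambda_{J'J}$ and the sums run over the neighbours of $J$. All messages start at zero and are updated in parallel. After $k$ iterations the approximation on block $I$ is
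$$\mathbf u^{(k)}_I=\Big(\mathbf A_{II}+\sum_J\boldsymbol\Lambda_{JI}\Big)^{-1}\Big(\mathbf b_I+\sum_J\boldsymbol\mu_{JI}\Big).$$
With $\mathbf u^\star=\mathbf A^{-1}\mathbf b$, define
$$\mathcal E_k=\max_{\mathbf b\ne0}\frac{\|\mathbf u^\star-\mathbf u^{(k)}\|_\infty}{\|\mathbf u^\star\|_\infty},\qquad k(\eta)=\min\{k:\mathcal E_k\le\eta\}.$$

### 2.2 GaBP from the random walk perspective

Let $X_t$ be the continuous-time walk on $\mathbb V$ with jump rates $\nu$, and let $\tau$ be its exit time from $\Omega$. Record the tiles that it visits, and repeatedly replace every backtrack $IJI$ by $I$. We call the result the *word* of the walk. Its length $\ell_t$ is the number of face crossings that remain.

The words that begin at a given root tile form a tree $T$. Place a copy of the last tile of each word at the corresponding vertex of $T$, and keep the lattice edges between copies that are adjacent in $T$. We call this graph the *cover*. The walk lifts to it, and $\ell_t$ is its depth in $T$. Put $\sigma_k=\inf\{t:\ell_t>k\}$.

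**Proposition 2.2.** *The rules (2) are well defined, and*
$$u^\star(x)-u^{(k)}(x)=\mathbb E_x\big[u^\star(X_{\sigma_k});\,\sigma_k<\tau\big],\qquad \mathcal E_k=\max_{x\in\Omega}\mathbb P_x(\sigma_k<\tau). \tag{3}$$

*Proof.* This is the computation tree argument of [19, 4]. Root $T$ at the tile of $x$, and copy (1) to the nodes of the cover that can be reached without leaving $\Omega$ or exceeding depth $k$. The resulting matrix is minus the generator of a walk that is almost surely killed, so it is a nonsingular M-matrix. By induction, (2) is its block elimination from the leaves, and $\mathbf u^{(k)}$ is the solution at the root.

The lift of $\mathbf u^\star$ satisfies the same equations, but with boundary values $\mathbf u^\star$ instead of zero at depth $k+1$. The difference of the two solutions is given by the first formula. The second follows by taking $\mathbf u^\star\equiv1$. ∎

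Formula (3) suggests the answer. Near a ridge the word records the winding of the walk. An excursion towards the ridge produces more than $i$ letters with probability of order $1/i$, and the lattice truncates this tail at $i\approx\log m$. Its mean length is therefore of order $\log\log m$.

A walk started at a corner makes such excursions on each of $\log m$ scales before it gets away. Around a single ridge they would largely cancel. At a corner they go around different ridges, and their words do not commute. The appendices make this picture rigorous.

## 3 Convergence of generalized GaBP

The function $t\mapsto\|e^{-t\mathcal L}1\|_\infty$ is continuous and decreases strictly from $1$ to $0$. Let $t_\eta$ be the time at which it equals $\eta$.

**Theorem 3.1.** *Fix the tiling, the field $\boldsymbol\beta$ and $\eta\in(0,1)$. As $m\to\infty$, uniformly in $K\ge2$,*
$$k(\eta)=(1+o(1))\,\frac{\log\log m}{\pi^2}\Big(F\log m+2\pi\,\Pi\,t_\eta K^2\Big).$$

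The next theorem shows that the delay occurs for ordinary solutions, and locates it. Put
$$D(x)=\frac{F(x)}{\pi^2}\,\log\log m\,\log^+\frac m{\varrho(x)},\qquad V=\frac{2\Pi}{\pi}K^2\log\log m .$$

**Theorem 3.2.** *Let $u^\star(x)=\varphi(x/n)$, where $\varphi$ is continuous on the closed unit cube and vanishes on its boundary. Fix $\epsilon>0$. As $m\to\infty$,*
$$u^\star(x)-u^{(k)}(x)=\big(e^{-t\mathcal L}\varphi\big)(x/n)+o(1),\qquad t=\frac{(k-D(x))^+}{V},$$
*uniformly over all $K\ge2$, $x$ and $k$ such that $K^2\ge\epsilon\log m$ or $|k-D(x)|\ge\epsilon\log m\log\log m$.*

Thus the iterate has a hole around each corner, inside which it is still close to zero. The radius of the hole shrinks geometrically, and the hole closes after about $F_v\pi^{-2}\log m\log\log m$ iterations. Both theorems are proved in Appendix C. There we also show that precomputing the messages $\boldsymbol\Lambda$ does not remove the delay.

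**Corollary 3.3.** *Let $K^2=o(\log m)$ and $k_0=F\pi^{-2}\log m\log\log m$. For every $\epsilon>0$,*
$$\mathcal E_k\to1\ \text{ if }k\le(1-\epsilon)k_0,\qquad \mathcal E_k\to0\ \text{ if }k\ge(1+\epsilon)k_0 .$$
*The asymptotic convergence factor $\rho=\lim_k\mathcal E_k^{1/k}$ satisfies $1/|\log\rho|=o(k_0)$.*

*Proof.* By (3), $\mathcal E_k$ is nonincreasing, and by Theorem 3.1, $k(\eta)\sim k_0$ for every $\eta$. This gives the two limits. The strong Markov property at $\sigma_k$ gives $\mathcal E_{k+k'+1}\le\mathcal E_k\mathcal E_{k'}$. Hence $\rho$ exists and $1/|\log\rho|\le(k(\eta)+1)/\log(1/\eta)$ for every $\eta$. ∎

In this regime, the number of iterations predicted from $\rho$ is too small by an unbounded factor.

Updating the messages one after another, as in [4, Algorithm 2], can only enlarge the computation tree. The upper bound in Theorem 3.1 therefore holds for that schedule too.

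## 4 Examples

We compare two partitions into cubes of side $a$. In the first the cubes are aligned. The second is Lebesgue's staggered tiling, with lower vertices at
$$a\,(i_1+i_2/2+i_3/4,\ i_2+i_3/2,\ i_3),\qquad i\in\mathbb Z^3 .$$
It has period $m=4a$, and at most four cubes share a point. Its ridges have total length $6a$ per cube and each borders three faces, so the total face perimeter is $18a$ per cube. Theorem 3.1 gives the following counts.

| Partition | $F$ | $k(\eta)\,\pi^2/\log\log a$, to leading order |
|---|---|---|
| aligned cubes | 12 | $12\log a+24\pi t_\eta(n/a)^2$ |
| staggered cubes | 6 | $6\log a+36\pi t_\eta(n/a)^2$ |

By Proposition 2.1, these are the longest and the shortest delays among all periodic partitions into boxes. In particular, no such partition avoids the delay. To leading order, staggering pays when $(n/a)^2<\log a/(2\pi t_\eta)$.

Larger blocks are not always faster. As $n\to\infty$, staggered cubes of side $n/8$ need half as many iterations as eight cubes of side $n/2$.

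The factor $\log\log m$ in the delay requires a corner. For four square blocks in the plane the word records a single winding angle, and Step 1 of Appendix B gives $k(\eta)=O(\log m)$.

## 5 Conclusions

We have determined the iteration count of block GaBP in three dimensions. It is the sum of a diffusive term, governed by the total perimeter of the faces, and a delay, governed by the number of faces at a corner. When there are few blocks, the delay dominates and convergence is abrupt.

The results are asymptotic, and $\log\log m$ grows slowly, so lower-order terms will matter on practical grids. We have counted iterations rather than arithmetic operations and have made no numerical experiments. We have not determined the width of the cutoff window, or a lower bound for sequential schedules.

## Appendix A. Harmonic coordinates on the computation tree

In Appendices A and B all jump rates equal one. We write $L=\log m$ and assume that $m$ is large. The constants $c,C$ depend only on the tiling unless stated otherwise. Let $r(x)$ be the distance to the nearest ridge. Functions on the torus $\mathbb T=\mathbb V/m\mathbb Z^3$ are also regarded as functions on the cover.

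On an oriented lattice edge $(x,y)$, put $\nabla f=f(y)-f(x)$ and $\bar f=(f(x)+f(y))/2$. Let $\operatorname{div}j(x)=\sum_{y\sim x}j(x,y)$ and $\Delta=\operatorname{div}\nabla$. Sums over edges count each edge once.

We use standard estimates for the heat kernel $p_t$ on $\mathbb T$ and for $G=\int_0^\infty(p_t-m^{-3})\,dt$. They follow from the estimates on $\mathbb Z^3$ in [10, Chapters 2 and 4] by summing over periods. For $t$ bounded away from zero, with $|x-y|$ the distance on the torus,
$$p_t(x,y)\le C\big(t(\sqrt t+|x-y|)^{-5}+m^{-3}\big). \tag{4}$$
Moreover $-\Delta G(x,\cdot)=\delta_x-m^{-3}$, and
$$G(x,y)=G_\infty(x-y)+O(1/m),\qquad |\nabla G(x,y)|\le C(1+|x-y|)^{-2}, \tag{5}$$
where $G_\infty>0$ and $G_\infty(x)=1/(4\pi|x|)+O(|x|^{-2})$.

An edge $e$ of $T$ is a copy of a face, and it divides the cover into two halves. Let $\chi_e$ be the indicator of the half into which the positive coordinate normal points. Write $\chi=(\chi_e)_e$, and let $\|\cdot\|$ and $\|\cdot\|_1$ be the $\ell^2$ and $\ell^1$ norms in the index $e$. The distance in $T$ between the tiles of $x$ and $y$ is $\|\chi(x)-\chi(y)\|^2$. Our aim is to replace $\chi$ by a harmonic map whose gradient is known up to a small error.

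### A.1 A Hardy inequality

**Lemma A.1.** *Let $w=1$ or $w\asymp1/\varrho$. Every square-summable $f$ on the cover satisfies*
$$\sum w\varrho^{-2}f^2\le C\sum\bar w\,|\nabla f|^2 .$$

*Proof.* Fix a corner $v$ and a dyadic $R$ with $1\le R\le cm$. The tiles cut the shell $R/2\le|x-v|_\infty<R$ into pieces. Each piece is a connected union of boundedly many lattice cubes of side $\max(R/2,1)$.

The copies of these pieces form trees, each isomorphic to the universal cover of the adjacency graph at $v$. By Proposition 2.1 these trees are nonamenable. Hence the means $f_P$ of $f$ over the copies $P$ satisfy [11, Chapter 6]
$$\sum_Pf_P^2\le C\sum_{P\sim P'}(f_P-f_{P'})^2 .$$
The Poincaré inequality bounds both $\sum_P(f-f_P)^2$, summed over the nodes of one piece, and $R^3(f_P-f_{P'})^2$ by $CR^2$ times the sum of $|\nabla f|^2$ over $P\cup P'$. Therefore $R^{-2}\sum f^2\le C\sum|\nabla f|^2$, with both sums over the copies of the shell.

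The same argument applies to whole tiles, since all degrees in $T$ are at least six. It gives $m^{-2}\sum f^2\le C\sum|\nabla f|^2$ on the whole cover. Multiply each shell inequality by the size of $w$ on the shell, multiply the last inequality by $\min w$, and add. ∎

### A.2 An approximately harmonic function

For a point that projects onto a ridge, let $z$ be the distance from its projection to the nearer end of the ridge. The *tube* of the ridge consists of the points at distance less than $c_0z$ from it. Choose $c_0$ so small that, even with $2c_0$ in place of $c_0$, the tubes are disjoint and meet only tiles containing their ridges. Then $z\asymp\varrho$ in a tube, and $r\asymp\varrho$ outside the tubes.

The nodes of a tube with a common projection form a *layer*. In a tube put
$$\lambda=\log(c_0z),\qquad s=\lambda-\log r .$$
Then $0<s\le\lambda+1$ at nodes. Outside the tubes put $s=0$.

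Fix $e$. For each ridge on the boundary of $e$, consider the lift of its tube that meets $e$. Its layers are spiral staircases with polar coordinates $(r,\theta)$, $\theta\in\mathbb R$, oriented so that $\chi_e=\mathbf 1\{\theta>0\}$. Write $\omega=|s+i\theta|$ and $\kappa(s)=\min\{(s-1)^+,1\}$.

*The function.* Let $\xi$ be the signed distance to the plane of $e$. For points that project onto $e$, let $\zeta$ be the distance from the projection to the boundary of $e$. Put $g_0=\frac12+\xi/(2c_0\zeta)$ in the wedge $|\xi|<c_0\zeta$ about $e$, and $g_0=\chi_e$ elsewhere. For small $c_0$ the wedge lies in the two tiles joined by $e$. In the lifted tubes put
$$g_1=\tfrac12+\tfrac1\pi\arg(s+i\theta),\qquad g=(1-\kappa)g_0+\kappa g_1 ,$$
and elsewhere put $g=g_0$.

*The flow.* In a lifted layer with $\lambda\ge10$, let $\psi=\frac1\pi\log^+(\lambda/\omega)$. It vanishes for $r\le1$, and we set $\psi=0$ on the ridge. Give each lattice edge of the layer the difference of the values of $\psi$ at the centres of the two unit squares of the layer that it borders. This field $j^0$ has zero divergence.

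Where $\omega<\lambda$, the functions $g_1$ and $\psi$ are harmonic conjugates up to sign. We choose the sign of $j^0$ so that it approximates $\nabla g_1$. Put $j_e=\kappa j^0$, with $\kappa$ evaluated at the midpoint of the edge, and $j_e=0$ on all other edges.

**Lemma A.2.** *Summing over the part of the cover where $R\le\varrho<2R$,*
$$\sum\Big(|\nabla g-j_e|^2+\varrho^2(\operatorname{div}j_e)^2+\varrho^{-2}(g-\chi_e)^2\Big)\le CR .$$
*On each lifted layer with $\lambda\ge10$, $\ \sum j_e^2=\frac1\pi\log\lambda+O(1)$.*

*Proof.* Outside the lifted tubes, $\nabla g=O(1/\varrho)$ and $g-\chi_e=O(1)$, and both vanish outside two tiles. This part contributes $O(R)$. The rest consists of $O(R)$ layers, so it suffices to show that each contributes $O(1)$.

Each turn of a layer has $O(z^2)$ nodes. On edges with $s\le3$, on edges parallel to the ridge, and in layers with $\lambda<10$, both $\nabla g$ and $j_e$ are $O(z^{-1}(1+|\theta|)^{-1})$. Since $\operatorname{div}j^0=0$, and $\kappa$ varies only where $r\asymp z$, we have
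$$\operatorname{div}j_e=O\big(z^{-2}(1+|\theta|)^{-1}\big).$$
Also $|g-\chi_e|\le C(1+s)/(1+|\theta|)$, and the sum of $(1+s)^2$ over one turn is $O(z^2)$. Squaring and summing over the turns, all these terms contribute $O(1)$.

On the remaining edges $g=g_1$ and $j_e=j^0$. Here sums weighted by $r^{-2}$ are comparable with integrals in $ds\,d\theta$. Where $\omega\le\lambda-5$, Taylor's formula and the Cauchy–Riemann equations give $\nabla g-j_e=O(r^{-2}\omega^{-1})$, and $\sum r^{-4}\omega^{-2}=O(1)$. Where $\omega>\lambda-5$, both fields are $O(r^{-1}\omega^{-1})$, and
$$\iint_{0<s\le\lambda+1,\ \omega\ge\lambda/2}\omega^{-2}\,ds\,d\theta=O(1).$$

Finally, the continuous gradient of $\psi$ has length $1/(\pi r\omega)$ for $\omega<\lambda$. Replacing the sum by an integral costs $O(\sum r^{-3}\omega^{-2})=O(1)$. Hence
$$\sum j_e^2=\iint_{s>3,\ \omega<\lambda}\frac{ds\,d\theta}{\pi^2\omega^2}+O(1)=\frac1\pi\log\lambda+O(1). \qquad∎$$

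### A.3 The harmonic function

By Lemma A.1, the energy $\sum|\nabla(g+f)|^2$ has a unique minimizer over square-summable $f$. The function $h_e=g+f$ is harmonic, and $h_e-\chi_e$ is square-summable. Truncation to $[0,1]$ does not increase the energy, so $0\le h_e\le1$. Write $h=(h_e)_e$ and $j=(j_e)_e$, and define
$$\Upsilon(x)=\sum_{y\sim x}\|h(y)-h(x)-j(x,y)\|^2+\varrho(x)^{-2}\|h(x)-\chi(x)\|^2 .$$

Consider the automorphisms of the cover that project to translations in $m\mathbb Z^3$. They preserve the construction, and they act freely on nodes and on edges of $T$. Hence $\Upsilon$ is a function on $\mathbb T$. Moreover, a sum over $x\in\mathbb T$ and all $e$ equals a sum over the whole cover and one $e$ from each orbit. The number of these orbits depends only on the tiling.

**Lemma A.3.** $\ \sum_{\mathbb T}\Upsilon\le Cm$ *and* $\sum_{\mathbb T}\Upsilon/\varrho\le CL$.

*Proof.* It suffices to treat one $e$. Let $w$ be a weight on $\mathbb T$ as in Lemma A.1, with $|\nabla w|\le Cw/\varrho$. Put $I=\sum\bar w|\nabla f|^2$. We have $\sum\nabla h_e\nabla(wf)=0$ and $\nabla(wf)=\bar w\nabla f+\bar f\nabla w$. Summation by parts gives
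$$I=\tfrac12\sum f^2\Delta w-\sum(\nabla g-j_e)\nabla(wf)+\sum wf\operatorname{div}j_e .$$
By Cauchy–Schwarz and Lemmas A.1 and A.2, the last two terms are at most $C\sqrt{WI}$, where $W=m$ if $w=1$ and $W=L$ if $w\asymp1/\varrho$.

For $w=1$ we obtain $I\le Cm$. Lemma A.1 then gives $\sum f^2\le Cm^3$.

Next take $w=\sum_vG(x_v,\cdot)+C/m$, where $v$ runs over the corners in one period and $x_v$ is a node nearest to $v$. By (5), for a suitable $C$ this weight satisfies $w\asymp1/\varrho$, $|\nabla w|\le C\varrho^{-2}$ and $\Delta w\le Cm^{-3}$. Thus $I\le C+C\sqrt{LI}$, so $I\le CL$.

In both cases $\nabla h_e-j_e=\nabla f+(\nabla g-j_e)$ and $h_e-\chi_e=f+(g-\chi_e)$. Lemmas A.1 and A.2 finish the proof. ∎

### A.4 The energy density

Define functions on $\mathbb T$ by
$$\Gamma(x)=\sum_{y\sim x}\|j(x,y)\|^2,\qquad \Psi=r^{-2}\log^2\Big(2+\frac L{1+s}\Big),\qquad \Xi(x)=\sum_yG(x,y)\Gamma(y).$$
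Let $\Gamma_0$ be the mean of $\Gamma$, so that $\Delta\Xi=\Gamma_0-\Gamma$.

At a given node, the faces $e$ that contribute to $j$ have angles $\theta$ at least $\pi/2$ apart, with $|\theta|\le\lambda+C$. Each contributes $O(1/(r\omega))$. Therefore $\Gamma$ vanishes outside the tubes, and
$$\Gamma\le\frac C{r^2(1+s)},\qquad \|j(x,y)\|_1^2\le C\Psi(x),\qquad \sum_{R\le\varrho<2R}\Psi\le CRL . \tag{6}$$
The last bound uses $\int_0^{L+C}\log^2(2+L/(1+s))\,ds\le CL$. If a ridge borders $q$ faces, then Lemma A.2 gives, on each of its layers,
$$\sum\Gamma=\frac{2q}\pi\log\max(\lambda,1)+O(1). \tag{7}$$
The factor two appears because $\Gamma$ counts each edge at both ends.

**Lemma A.4.** *Uniformly in $x$,*
$$\Gamma_0=\frac{2\Pi\log L}{\pi m^2}+O(m^{-2}),\qquad \Xi(x)=D(x)+O(L),\qquad |\nabla\Xi|^2\le C\Psi .$$

*Proof.* The sum of $q$ times the length, over the ridges in one period, is $m\Pi$. Summing (7) gives the first formula.

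Write $\varrho=\varrho(x)$, $r=r(x)$ and $s=s(x)$. Let $v$ be the corner nearest to $x$. We split the sums for $\Xi$ and $\nabla\Xi$ into three parts.

*Layers of the ridges at $v$ with $C\varrho\le z\le cm$, where $z$ is measured from $v$.* Here
$$G(x,y)=\frac1{4\pi z}+O\Big(\frac{\varrho+r(y)}{z^2}+\frac1m\Big).$$
By (6), the sum of $r(y)\Gamma(y)$ over a layer is $O(z)$. So the error terms contribute $O(L)$. The numbers $q$ of the ridges at $v$ add up to $2F_v$. By (7), these layers contribute
$$\frac{F_v}{\pi^2}\sum_z\frac{\log\max(\lambda,1)}z+O(L)=D(x)+O(L),$$
since $\int_0^L\log(L/\lambda)\,d\lambda=L$. By (5), their contribution to $|\nabla\Xi|$ is $O(\log L/\varrho)$.

*Other nodes with $|y-x|\ge c\varrho$.* These either lie within $C\varrho$ of $v$, where $\Gamma$ has total mass $O(\varrho\log L)$, or lie at distance at least $cm$ from $x$, where the total mass is $O(m\log L)$. They contribute $O(\log L)$ to $\Xi$ and $O(\log L/\varrho)$ to $|\nabla\Xi|$.

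*The ball $|y-x|<c\varrho$.* It meets at most one tube. Let $x',y'$ be the coordinates transverse to that ridge, and put $r'=|y'|$ and $s'=\log^+(\varrho/r')$. Sum along the ridge, using (5) and (6). The contributions to $|\Xi|$ and $|\nabla\Xi|$ are at most
$$C\sum_{r'\le C\varrho}\frac{1+\log^+\big(\varrho/(1+|x'-y'|)\big)}{r'^2(1+s')}\qquad\text{and}\qquad C\sum_{r'\le C\varrho}\frac1{r'^2(1+s')(1+|x'-y'|)} .$$
In the first sum, the terms with $|x'-y'|\ge r'/2$ give $O(\sum r'^{-2})=O(L)$, and the others give $O(1)$. In the second, the terms with $r'>r/2$ give $O(1/r)$, and the others give at most
$$\frac Cr\int_s^{L+C}\frac{ds'}{1+s'}\le C\sqrt{\Psi(x)} .$$
Since also $\log L/\varrho\le C\sqrt{\Psi(x)}$, the lemma follows. ∎

## Appendix B. Length of the word

Put $M=L+K^2$ and $N=M\log L$, and define
$$\gamma(x,t)=\frac{\log L}{\pi^2}\Big(F(x)\log^+\frac{\min(\sqrt t,m)}{\varrho(x)}+\frac{2\pi\Pi t}{m^2}\Big).$$
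We allow the walk to start at any node of the cover, so its initial depth $\ell_0$ may be positive.

**Proposition B.1.** *Fix $S>0$. For the walk with unit rates started at $x$,*
$$\frac{\ell_t-\ell_0-\gamma(x,t)}N\to0\quad\text{in probability as }m\to\infty,$$
*uniformly in $K\ge2$, in $0\le t\le Sn^2$, and in starting nodes with $\ell_0\le SN$.*

*Proof.* Fix a small $\delta>0$ and put $t_0=\delta\varrho(x)^2$. We write $Y=O_P(a)$ if $Y/a$ is tight, uniformly in all parameters other than $S$ and $\delta$. From Step 2 on, constants may also depend on $S$ and $\delta$.

*Step 1: the initial interval.* For small $c$, the ball of radius $c\varrho(x)$ about $x$ either meets at most two tiles or lies in a tube. Indeed, if it meets three tiles, then $x$ is within $Cc\varrho(x)$ of a ridge. By Kolmogorov's inequality, the walk stays in this ball until time $t_0$ with probability at least $1-C\delta$.

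On this event, $|\ell_t-\ell_0|\le1$ in the first case. In the second case, $|\ell_t-\ell_0|\le C(1+|\theta_t-\theta_0|)$, where $\theta$ is the winding angle of the transverse planar walk about the ridge.

Let $r$ be the radius of this planar walk. Then $\theta_t-\theta_0$ is the sum of a martingale with predictable variation $O(\int r^{-2})$ and a drift $O(\int r^{-3})$. Up to time $Cm^2$, the planar walk spends expected time $O(L)$ at any node. So the two integrals have expectations $O(L^2)$ and $O(L)$, and Doob's inequality gives $\max_{t\le t_0}|\theta_t-\theta_0|=O_P(L)$.

Thus, outside an event of probability $C\delta$,
$$\max_{t\le t_0}|\ell_t-\ell_0|=O_P(L). \tag{8}$$
Since $\gamma(x,t)=O(\log L)$ for $t\le t_0$, it remains to consider $t\ge t_0$.

*Step 2: occupation bounds.* For $t\ge t_0$ we have $\varrho(y)\le C(\sqrt t+|x-y|)$. Hence (4) gives
$$p_t(x,y)\le C\varrho(y)^{-3},\qquad \int_{t_0}^tp_{t'}(x,y)\,dt'\le C\big(\varrho(y)^{-1}+tm^{-3}\big).$$
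Together with Lemma A.3, (6) and (7), this yields
$$\mathbb E\|h(X_t)-\chi(X_t)\|^2\le CL, \tag{9}$$
$$\mathbb E\int_{t_0}^t\Upsilon\le CM,\qquad \mathbb E\int_{t_0}^t\Gamma\le CN,\qquad \mathbb E\int_{t_0}^t\Psi\le CLM, \tag{10}$$
where the integrands are evaluated along the walk.

*Step 3: the quadratic variation.* By (4) and Chebyshev's inequality, $\log\varrho(X_t)=\log\min(\sqrt t,m)+O_P(1)$. If $|X_t-x|\le C\sqrt t$ and the nearest corner has changed, then $\sqrt t\ge cm$. Therefore
$$D(X_t)=\frac{F(x)}{\pi^2}\log L\,\log\frac m{\min(\sqrt t,m)}+O_P(\log L).$$
Dynkin's formula gives
$$\int_{t_0}^t\Gamma=\Gamma_0(t-t_0)+\Xi(X_{t_0})-\Xi(X_t)+Z,$$
where $Z$ is a martingale increment. By Lemma A.4 and (10), $\mathbb EZ^2\le CLM$. Using Lemma A.4 again,
$$\int_{t_0}^t\Gamma=\gamma(x,t)+O_P(M).$$

Let $Q_j$ and $Q_h$ be the sums of $\|j\|^2$ and $\|\nabla h\|^2$ over the jumps made in $(t_0,t]$. The terms of $Q_j$ are bounded, and its compensator is $\int\Gamma$. So $Q_j-\int\Gamma$ has variance $O(N)$. By the triangle inequality and (10),
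$$\mathbb E\big(\sqrt{Q_h}-\sqrt{Q_j}\big)^2\le\mathbb E\int_{t_0}^t\Upsilon\le CM .$$
As $\gamma\le CN$, we conclude that
$$Q_h=\gamma(x,t)+O_P(\sqrt{NM}). \tag{11}$$

*Step 4: cancellations are negligible.* Let $\chi^0$ be the value of $\chi$ on the root tile, and put $\hat\ell_t=\|h(X_t)-\chi^0\|^2$. Since $\ell_t=\|\chi(X_t)-\chi^0\|^2$, (9) gives
$$\sqrt{\hat\ell_t}-\sqrt{\ell_t}=O_P(\sqrt L)\qquad\text{for each }t\ge t_0. \tag{12}$$
Expanding the square at every jump,
$$\hat\ell_t=\hat\ell_{t_0}+Q_h+2Y_t,\qquad Y_t=\sum_{t_0<t'\le t}\big\langle h(X_{t'-})-\chi^0,\ h(X_{t'})-h(X_{t'-})\big\rangle . \tag{13}$$
The process $Y$ is a local martingale because $h$ is harmonic.

All entries of $h-\chi^0$ lie in $[-1,1]$. Write $\nabla h=j+(\nabla h-j)$, and estimate the first part in $\ell^1$ and the second in $\ell^2$. By (6), the predictable variation of $Y$ grows at a rate of at most
$$C\Psi(X_t)+2\hat\ell_t\,\Upsilon(X_t).$$

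By (8), (11) and (12), there is a constant $C_1$ such that $\hat\ell_{t_0}+Q_h\le C_1N$, except for the event discarded in Step 1 and an event of probability $o(1)$. Stop $Y$ when $\hat\ell$ first exceeds $2C_1N$. By (10), the stopped martingale has variance at most
$$C(L+N)M=o(N^2).$$
By (13), stopping before time $t$ on the event above would force the stopped value to exceed $C_1N/2$. This has probability $o(1)$. Hence, outside these exceptional events, $Y_t=O_P(\sqrt{NM})$.

Combining (8) and (11)–(13),
$$\ell_t=\ell_0+\gamma(x,t)+O_P(\sqrt{NM})$$
outside the event of Step 1 and an event of probability $o(1)$. Since $\sqrt{NM}=N/\sqrt{\log L}$, we finish by letting $m\to\infty$ and then $\delta\to0$. ∎

## Appendix C. Convergence of generalized GaBP

We return to the walk with rates $\nu$, started in the root tile.

**Lemma C.1.** *Fix $t,\epsilon>0$. As $m\to\infty$, uniformly in $K$, $x$ and $k$:*

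1. *if $k\le D(x)+Vt-\epsilon N$, then $\mathbb P_x(\ell_{tn^2}>k)\to1$;*
2. *if $k\ge D(x)+Vt+\epsilon N$, then $\mathbb P_x(\sigma_k>tn^2)\to1$.*

*Proof.* On the time interval $[0,tn^2]$, the density of this walk with respect to the walk with unit rates has second moment at most
$$\exp\Big(tn^2\max_x\sum_{y\sim x}(\nu(x,y)-1)^2\Big)=O(1).$$
By Cauchy–Schwarz, it suffices to prove the lemma for unit rates.

We have $\gamma(x,tn^2)=D(x)+Vt+O(\log L)$, so the first assertion follows from Proposition B.1.

For the second we may assume $k=\lfloor D(x)+Vt+\epsilon N\rfloor=O(N)$. On the event $\sigma_k\le tn^2$, apply Proposition B.1 from time $\sigma_k$, with initial depth $k+1$. Since $\gamma\ge0$, it gives $\ell_{tn^2}\ge k-\epsilon N/2$ with conditional probability $1-o(1)$. By Proposition B.1 applied from time zero, the latter event has probability $o(1)$. ∎

We also use the diffusion approximation [3, Chapter 7]. If $x/n$ converges, then $X_{tn^2}/n$ converges in law to the diffusion with generator $-\mathcal L$. The rescaled exit time converges jointly with the path, because the diffusion leaves the closed cube immediately on reaching its boundary. In particular, for each fixed $t>0$ and uniformly in $x$,
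$$\mathbb P_x(\tau>tn^2)=(e^{-t\mathcal L}1)(x/n)+o(1). \tag{14}$$

**Proof of Theorem 3.1.** Let $k_*=F\pi^{-2}L\log L+Vt_\eta$, so that $k_*\asymp N$. Fix $\epsilon\in(0,1)$.

First let $k\ge(1+\epsilon)k_*$ and $t=(1+\epsilon/2)t_\eta$. Since $D(x)\le F\pi^{-2}L\log L+O(\log L)$, the second part of Lemma C.1 applies to every node. By (3) and (14),
$$\mathcal E_k\le\|e^{-t\mathcal L}1\|_\infty+o(1)<\eta .$$

Now let $k\le(1-\epsilon)k_*$. Passing to a subsequence, we may assume that $K\to\infty$ or that $K$ is bounded. We choose $x$ next to a corner with $F$ faces, so that $D(x)=F\pi^{-2}L\log L+O(\log L)$.

If $K\to\infty$, put $t=(1-\epsilon/2)t_\eta$. By periodicity, we can arrange that $x/n$ tends to a maximum point of $e^{-t\mathcal L}1$. The first part of Lemma C.1 gives $\sigma_k\le tn^2$ with probability $1-o(1)$. Hence
$$\mathcal E_k\ge\|e^{-t\mathcal L}1\|_\infty-o(1)>\eta .$$

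If $K$ is bounded, choose the corner at distance at least $n/4$ from the boundary, which is possible because $K\ge2$. Now $V=o(N)$, so the first part of Lemma C.1 applies for every fixed $t>0$. Letting $t\to0$ in (14) shows that $\mathcal E_k\to1$.

Thus $k(\eta)\sim k_*$. ∎

**Proof of Theorem 3.2.** Take any sequence of admissible parameters. Passing to a subsequence, assume that $x/n\to y$, that $(k-D(x))^+/V\to t_\infty\in[0,\infty]$, and that either $K^2\ge cL$ for some $c>0$ or $K^2=o(L)$.

In the first case $V\asymp N$. In the second case $V=o(N)$ and $|k-D(x)|\ge cN$, so $t_\infty$ is $0$ or $\infty$. In both cases, the first part of Lemma C.1 applies to every fixed $t>t_\infty$, and the second part applies to every fixed $t\in(0,t_\infty)$. Therefore $\sigma_k/n^2\to t_\infty$ in probability.

If $t_\infty<\infty$, then (3) and the diffusion approximation show that the error tends to $(e^{-t_\infty\mathcal L}\varphi)(y)$. When $t_\infty=0$ and $y$ lies on the boundary, we use $\varphi(y)=0$. If $t_\infty=\infty$, the error tends to zero by (14). Since $(t,y)\mapsto(e^{-t\mathcal L}\varphi)(y)$ is continuous and tends uniformly to zero as $t\to\infty$, the theorem follows. ∎

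**Precomputed messages.** The matrices $-\boldsymbol\Lambda_{JI}$ increase entrywise with $k$ and are bounded, since they are return probabilities weighted by jump rates. Suppose that they are replaced by their limits and only the messages $\boldsymbol\mu$ are iterated. The algorithm then solves the system on the infinite computation tree, with the right-hand side set to zero beyond depth $k$. Its error is
$$\mathbb E_x\int_0^\tau b(X_t)\,\mathbf 1\{\ell_t>k\}\,dt .$$
Let $b(x)=n^{-2}f(x/n)$ with $f$ continuous, and take a subsequence as in the last proof. By Lemma C.1, for each fixed positive $t\ne t_\infty$, the indicator at time $tn^2$ tends in probability to $\mathbf 1\{t>t_\infty\}$. By (14) and the Markov property, $\tau/n^2$ has uniform exponential tails. Dominated convergence gives the limit
$$\int_{t_\infty}^\infty(e^{-t\mathcal L}f)(y)\,dt=(e^{-t_\infty\mathcal L}\varphi)(y),\qquad \varphi=\mathcal L^{-1}f .$$
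So the error profile of Theorem 3.2, including the delay, is unchanged.
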